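# THE UNIFORM Q-PROPERTY OF AMPLIFIED SUMS OF MULTIPLICATIVE TRANSFORMATIONS IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L(X)=\sum_{i=1}^r A_iXA_i^T$, and let $L^{(m)}$ be obtained by replacing each $A_i$ with $A_i\otimes I_m$. It is shown that every $L^{(m)}$ has the Q-property, with a solution bounded linearly in the data, if and only if some linear combination of $A_1,\dots,A_r$ is positive definite. For almost all choices of the $A_i$, the bound can be omitted. For general linear transformations, the corresponding question is shown to be undecidable, with or without the bound.

**Key words.** Multiplicative transformations, Completely positive maps, Q-property, Complementarity, Undecidability.

**AMS subject classifications.** 90C33, 15B48, 03D35.

## 1. Introduction.

Denote by $S^n$ the real symmetric $n\times n$ matrices, and let $X\succeq0$ mean that $X\in S^n$ is positive semidefinite. Given a linear transformation $L$ on $S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem $\mathrm{SDLCP}(L,Q)$ asks for a matrix $X$ with

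$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad XY=0 .$$

See [9] for this problem and [5] for the standard linear complementarity problem (LCP). The transformation $L$ has the *Q-property* if a solution exists for every $Q$. It has the *$R_0$-property* if zero is the only solution for $Q=0$.

Murty [12] proved that a nonnegative matrix has the Q-property in the LCP exactly when its diagonal is positive. The search for a semidefinite counterpart has centered on the multiplicative transformation $M_A(X):=AXA^T$, which preserves the semidefinite cone [10]. The equivalence of its Q-property with the definiteness of $A$ was proved by Sampangi Raman [13] for symmetric $A$ and by Balaji and Parthasarathy [2] for normal $A$. General $A$ is the subject of a later paper of Balaji [1]. Recently, Sivakumar [15] determined when feasibility implies solvability for $A$ of rank one.

Nonnegative matrices and multiplicative transformations both belong to the class of *completely positive* transformations

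$$L(X)=\sum_{i=1}^r A_iXA_i^T,\qquad A_1,\dots,A_r\in R^{n\times n}. \tag{1.1}$$

Indeed, a nonnegative matrix $(m_{ij})$ acts on diagonals through the coefficients $\sqrt{m_{ij}}\,e_ie_j^T$. The criteria in the two cases then become the same condition:

$$\text{some real linear combination of } A_1,\dots,A_r \text{ is positive definite.} \tag{1.2}$$

Condition (1.2) is a linear matrix inequality in $r$ unknowns. It is not necessary for the Q-property of (1.1); see Example 2.4.

In this paper, we identify the solvability property that (1.2) characterizes. The condition is unchanged when each $A_i$ is replaced by $A_i\otimes I_m$, so we consider all these *amplifications* of $L$. Theorem 2.11 states that (1.2) holds if and only if every amplification has the Q-property with a solution satisfying $\|X\|\le C\|Q\|$. In the LCP such a bound is automatic. The theorem makes no assumption on the $A_i$, and the single value $m=n^3$ suffices.

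The bound can be omitted for almost all coefficients, and also when $L$ is self-adjoint (Corollaries 3.1 and 3.4). We do not know whether it can always be omitted. For $r\ne n-1$ and almost all coefficients, we also show that the Q- and $R_0$-properties of $L$ itself coincide (Theorem 3.2). Finally, no criterion like (1.2) exists for general linear transformations: it is undecidable whether all amplifications have the Q-property (Theorem 4.2).

The reduction to solutions of rank one is taken from [2]. The alternative in Lemma 2.6, and its link with amplification, appear in work on the discrimination of quantum channels [7]. Thus the equivalence of (i) and (ii) in Theorem 2.11 is essentially known. The new part is the passage from solvability to (1.2).

We need the following result of Karamardian [11].

**Theorem 1.1.** *If zero is the only solution of both $\mathrm{SDLCP}(L,0)$ and $\mathrm{SDLCP}(L,I)$, then $L$ has the Q-property.*

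We also use these standard facts about semialgebraic sets [3, 6].

**Theorem 1.2.**

1. *A set defined by polynomial inequalities and real quantifiers is semialgebraic.*
2. *The boundary of a semialgebraic set has measure zero.*
3. *A semialgebraic family of nonempty sets indexed by $\varepsilon\in(0,1)$ has a semialgebraic selection.*
4. *A real semialgebraic function on $(0,1)$ is continuously differentiable on some interval $(0,\varepsilon_0)$, with a derivative that is positive throughout, negative throughout, or zero throughout.*

Our notation is as follows. We put $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ is the corresponding norm. The symmetric and skew-symmetric parts of $A$ are $A_s$ and $A_k$. A square matrix $A$ is positive definite if $A_s\succ0$. The solution set is $\mathrm{SOL}(L,Q)$. We call $L$ *copositive* if $\langle L(X),X\rangle\ge0$ for all $X\succeq0$, and *strictly copositive* if the inequality is strict for $X\neq0$. A vector of $R^{nm}$ is identified, row by row, with an $n\times m$ matrix $x$. Then $A\otimes I_m$ acts by $x\mapsto Ax$.

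## 2. Main Result.

We start with three definitions.

**Definition 2.1.** A transformation $L$ has the *uniform Q-property* if there is a constant $C$ such that, for every $Q$, some $X\in\mathrm{SOL}(L,Q)$ satisfies $\|X\|\le C\|Q\|$.

Only one solution is required to obey the bound, so the solution sets may be unbounded. In the LCP, every Q-matrix has this property, because there are finitely many complementary cones and each is finitely generated.

**Definition 2.2.** Let $L$ be linear on $R^{n\times n}$, with $L(X^T)=L(X)^T$. Its $m$-th *amplification* $L^{(m)}$ is the restriction to $S^{nm}$ of the linear map $Z\otimes W\mapsto L(Z)\otimes W$, where $Z\in R^{n\times n}$ and $W\in R^{m\times m}$.

The amplifications depend on the action of $L$ on all square matrices, and we regard (1.1) as defined on $R^{n\times n}$. For (1.1), the coefficients of $L^{(m)}$ are $A_i\otimes I_m$. In particular, $(L^{(k)})^{(m)}=L^{(km)}$.

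**Definition 2.3.** Let $L$ be given by (1.1). A nonzero vector $e$ is *isotropic* for $L$ if $e^TA_ie=0$ for all $i$. We also define the subspace

$$\mathcal E(L):=\Big\{\sum_{i=1}^r\operatorname{tr}(A_iS)\,A_i:\ S\in S^n\Big\}.$$

The following example shows why amplification is needed.

**Example 2.4.** Let $A_1=\begin{pmatrix}0&2\\-1&0\end{pmatrix}$ and $A_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}$. Then

$$X=\begin{pmatrix}x&y\\y&z\end{pmatrix}\quad\text{gives}\quad L(X)=\begin{pmatrix}4z&-2y\\-2y&x+z\end{pmatrix}.$$

The vector $e_1$ is isotropic. Hence (1.2) fails, and $e_1e_1^T\in\mathrm{SOL}(L,0)$. Nevertheless, $L$ has the uniform Q-property on $S^2$.

To see this, assume $Q\not\succeq0$. It is enough to find a singular $X\succeq0$ and $\mu\ge2$ such that $L(X)+Q=\mu\operatorname{adj}X$, that is,

$$(\mu-4)z=q_{11},\qquad(2-\mu)y=q_{12},\qquad(\mu-1)x=z+q_{22}. \tag{2.1}$$

If $q_{11}=0$, take $\mu=4$ and choose $z\ge\max(0,-q_{22})$ with $z(z+q_{22})=3q_{12}^2/4$.

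Otherwise, (2.1) determines a matrix $X(\mu)$ for $\mu>2$, $\mu\ne4$. This matrix is positive definite when $\mu$ is near $4$ on the side where $z>0$.

If $q_{11}>0$, then $\mu X(\mu)\to\operatorname{adj}Q\not\succeq0$ as $\mu\to\infty$. So $X(\mu)$ is singular and semidefinite for some $\mu>4$.

If $q_{11}<0$, either this happens for some $\mu\in(2,4)$, or $X(\mu)\succ0$ throughout $(2,4)$. In the latter case $q_{12}=0$, and we take $\mu=2$ and $y=\sqrt{xz}$.

Suppose that these solutions obeyed no linear bound. By scaling, we would obtain a sequence of them with $\|X\|=1$ and $Q\to0$. The numbers $\mu$ are bounded, since $\mu\operatorname{adj}X=L(X)+Q$. In the limit, a nonzero singular $X\succeq0$ would satisfy (2.1) with $Q=0$ and $\mu\ge2$. The third equation forces $z>0$. Then $\mu=4$, $y=0$ and $x=z/3$, so $X$ is nonsingular. This is a contradiction.

We collect some elementary facts.

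**Proposition 2.5.** *The following statements hold. In items 2–4, $L$ is given by (1.1).*

1. *A strictly copositive transformation has the $R_0$-property and the uniform Q-property.*
2. *$L$ is copositive. It has the $R_0$-property if and only if it has no isotropic vector, and in that case it is strictly copositive.*
3. *Let $P$ be nonsingular, and let $L_P$ have coefficients $P^TA_iP$. Then $X\in\mathrm{SOL}(L,Q)$ if and only if $P^{-1}XP^{-T}\in\mathrm{SOL}(L_P,P^TQP)$.*
4. *The only skew-symmetric matrix in $\mathcal E(L)$ is zero.*

*Proof.* In item 1, there is $\kappa>0$ with $\langle L(X),X\rangle\ge\kappa\|X\|^2$ for $X\succeq0$. Every solution therefore satisfies

$$\kappa\|X\|^2\le-\langle Q,X\rangle. \tag{2.2}$$

For $Q=0$ and $Q=I$ this gives $X=0$, so Theorem 1.1 applies. Also, (2.2) gives $\|X\|\le\|Q\|/\kappa$.

For item 2, use the identity

$$\langle L(X),X\rangle=\sum_{i=1}^r\|X^{1/2}A_iX^{1/2}\|^2\qquad(X\succeq0). \tag{2.3}$$

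If this sum is zero, every nonzero vector in the range of $X$ is isotropic. Conversely, an isotropic vector $e$ gives $ee^T\in\mathrm{SOL}(L,0)$.

Item 3 follows by substitution.

For item 4, let $A=\sum c_iA_i$ with $c_i=\operatorname{tr}(A_iS)$ and $S\in S^n$. Then $\operatorname{tr}(AS)=\sum c_i^2$. If $A$ is skew-symmetric, the left side vanishes, and hence $A=0$. □

In the rest of this section, $L$ is given by (1.1).

**Lemma 2.6.**

1. *If (1.2) fails, there is a nonzero $\rho\succeq0$ with $\operatorname{tr}(A_i\rho)=0$ for all $i$. In this case $L^{(n)}$ has an isotropic vector.*
2. *If no linear combination of the $A_i$ has a nonzero positive semidefinite symmetric part, then $\rho$ can be chosen positive definite.*

*Proof.* By separation, a subspace of $S^n$ that contains no positive definite matrix is orthogonal to a nonzero positive semidefinite matrix. Apply this to the span $\mathcal U$ of the $(A_i)_s$ to obtain $\rho$. The vector of $R^{n^2}$ identified with $\rho^{1/2}$ is isotropic, since $\langle\rho^{1/2},A_i\rho^{1/2}\rangle=\operatorname{tr}(A_i\rho)$. For item 2, apply the same separation statement to $\mathcal U^\perp$. □

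The next lemma adapts Lemma 2.10 of [2].

**Lemma 2.7.** *Suppose that $Q$ has one negative and $n-1$ positive eigenvalues. Then every solution of $\mathrm{SDLCP}(L,Q)$ has the form $xx^T$, where $x\neq0$, $x^TQx\le0$, and*

$$Ax+Qx=0\quad\text{for some }A\in\mathcal E(L).$$

*Proof.* Since $Y\succeq Q$, the rank of $Y$ is at least $n-1$. Therefore $X$ has rank at most one. It is nonzero because $Q\not\succeq0$.

Write $X=xx^T$ and put $A=\sum(x^TA_ix)A_i\in\mathcal E(L)$. The equation $Yx=0$ reads $Ax+Qx=0$. Consequently $x^TQx=-\sum(x^TA_ix)^2\le0$. □

We can now construct problems without solutions.

**Lemma 2.8.** *Let $e$ be an isotropic unit vector. Suppose that $G\in S^n$ is positive definite, $Ge=e$, and*

$$e^TAGAe>0\quad\text{for every nonzero }A\in\mathcal E(L). \tag{2.4}$$

*Define $Q_\delta:=G^{-1}-(1+\delta^2)ee^T$. Then $\mathrm{SDLCP}(L,Q_\delta)$ has no solution for all sufficiently small $\delta>0$.*

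*Proof.* We have $Q_\delta e=-\delta^2e$, and $Q_\delta$ agrees with $G^{-1}$ on $e^\perp$. Thus Lemma 2.7 applies. Moreover, every nonzero $x$ with $x^TQ_\delta x\le0$ has the form

$$x=\xi(e+u),\qquad \xi\ne0,\quad u\perp e,\quad\|u\|\le\|G\|^{1/2}\delta . \tag{2.5}$$

By (2.4) and compactness, there is $\kappa>0$ such that $e^TAGAe\ge\kappa\|A\|^2$ on $\mathcal E(L)$.

Suppose that a solution exists. Lemma 2.7 gives $A\in\mathcal E(L)$ and $u$ as in (2.5) with

$$A(e+u)=\delta^2e-G^{-1}u. \tag{2.6}$$

Since $e$ is isotropic, $e^TAe=0$. Multiplying (2.6) by $e^T$, we get $e^TAu=\delta^2$. Multiplying (2.6) by $G$, we get $u=\delta^2e-GAe-GAu$. Therefore

$$\delta^2=e^TAu=-e^TAGAe-e^TAGAu\le\big(-\kappa+\|G\|^{3/2}\delta\big)\|A\|^2 .$$

This is impossible when $\delta\le\kappa\|G\|^{-3/2}$. □

Condition (2.4) cannot be met in Example 2.4. After amplification, however, the symmetric and skew-symmetric parts of $A$ can be given different weights.

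**Lemma 2.9.** *Suppose that $\operatorname{tr}A_i=0$ for all $i$. Then there is $Q\in S^{n^2}$ with the following properties.*

1. *$Q$ has one negative and $n^2-1$ positive eigenvalues.*
2. *$\mathrm{SDLCP}(L^{(n)},Q)$ has no solution.*
3. *Every nonzero $x\in R^{n^2}$ with $x^TQx\le0$, viewed as an $n\times n$ matrix, has a nonzero first row.*

*Consequently, for arbitrary coefficients $A_i$, the transformation $L^{(n)}$ fails to have the Q-property whenever some $\rho\succ0$ satisfies $\operatorname{tr}(A_i\rho)=0$ for all $i$.*

*Proof.* Let $e$ be the unit vector identified with $I_n/\sqrt n$. It is isotropic for $L^{(n)}$, because the $A_i$ have trace zero.

Every element of $\mathcal E(L^{(n)})$ has the form $A\otimes I_n$. By item 4 of Proposition 2.5, the linear map $A\otimes I_n\mapsto A_s$ is injective on this subspace. Hence there is $\eta>0$ such that

$$\eta\|A_k\|^2<\|A_s\|^2\quad\text{whenever }0\ne A\otimes I_n\in\mathcal E(L^{(n)}).$$

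Define an operator $G$ on $R^{n^2}=R^{n\times n}$ by $G(Z)=Z_s+\eta Z_k$. It is symmetric and positive definite, and $Ge=e$. For $A$ as above,

$$e^T(A\otimes I_n)G(A\otimes I_n)e=\frac1n\langle A^T,G(A)\rangle=\frac1n\big(\|A_s\|^2-\eta\|A_k\|^2\big)>0 .$$

Thus Lemma 2.8 applies to $L^{(n)}$. Take $Q=Q_\delta$ with $\delta$ small enough that, in addition, $\|G\|^{1/2}\delta<1/\sqrt n$. Items 1 and 2 follow. By (2.5), a vector $x$ as in item 3 has a nonzero $(1,1)$-entry.

For the last assertion, the matrices $\rho^{1/2}A_i\rho^{1/2}$ have trace zero. Apply item 3 of Proposition 2.5 to $L^{(n)}$, with $P=\rho^{1/2}\otimes I_n$. □

It remains to treat the case in which $\rho$ is singular. We do this by degenerating the coefficients to matrices of trace zero.

**Lemma 2.10.** *If $L^{(n)}$ has the uniform Q-property, then $L$ has no isotropic vector.*

*Proof.* Suppose that $L$ has an isotropic vector. After an orthogonal congruence, we may take it to be $e_1$. Then

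$$A_i=\begin{pmatrix}0&a_i^T\\b_i&A_i'\end{pmatrix}. \tag{2.7}$$

For $0\le\varepsilon\le1$, let $L_\varepsilon$ have the coefficients

$$A_i(\varepsilon):=\begin{pmatrix}0&a_i^T\\b_i&\varepsilon A_i'\end{pmatrix}.$$

The matrices $A_i(0)$ have trace zero. Let $Q$ be the matrix that Lemma 2.9 provides for $L_0$. By item 3 of that lemma and compactness, there is a constant $C_1$ such that

$$x^TQx\le0\quad\Longrightarrow\quad\|x\|\le C_1\|\text{first row of }x\|. \tag{2.8}$$

For $\varepsilon>0$, put

$$D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon),\qquad P=D\otimes I_n,\qquad Q^\varepsilon=\varepsilon^2P^{-1}QP^{-1}.$$

The diagonal matrix $\varepsilon P^{-1}$ has entries $\varepsilon$ and $1$, so $\|Q^\varepsilon\|\le\|Q\|$. By hypothesis, there is $X_\varepsilon\in\mathrm{SOL}(L^{(n)},Q^\varepsilon)$ with $\|X_\varepsilon\|\le C\|Q\|$, where $C$ does not depend on $\varepsilon$.

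Now $DA_iD=\varepsilon A_i(\varepsilon)$ and $PQ^\varepsilon P=\varepsilon^2Q$. Hence item 3 of Proposition 2.5 gives

$$P^{-1}X_\varepsilon P^{-1}\in\mathrm{SOL}\big(\varepsilon^2L_\varepsilon^{(n)},\varepsilon^2Q\big)=\mathrm{SOL}\big(L_\varepsilon^{(n)},Q\big).$$

By Lemma 2.7, this matrix equals $x_\varepsilon x_\varepsilon^T$ with $x_\varepsilon^TQx_\varepsilon\le0$.

The vectors $x_\varepsilon$ and $Px_\varepsilon$ have the same first row, and $\|Px_\varepsilon\|^2=\|X_\varepsilon\|\le C\|Q\|$. By (2.8), the vectors $x_\varepsilon$ are bounded. Let $x$ be a limit point as $\varepsilon\to0$. Passing to the limit in the complementarity conditions, we find that $xx^T\in\mathrm{SOL}(L_0^{(n)},Q)$. This contradicts the choice of $Q$. □

We can now prove the main theorem.

**Theorem 2.11.** *Let $A_1,\dots,A_r\in R^{n\times n}$ and $L(X)=\sum_iA_iXA_i^T$. The following conditions are equivalent:*

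*(i) Some real linear combination of $A_1,\dots,A_r$ is positive definite.*

*(ii) $L^{(m)}$ has the $R_0$-property for every $m$.*

*(iii) $L^{(m)}$ has the uniform Q-property for every $m$.*

*(iv) $L^{(m)}$ has the uniform Q-property for $m=n^3$.*

*(v) For all $(B_1,\dots,B_r)$ in a neighborhood of $(A_1,\dots,A_r)$, the $n$-th amplification of $X\mapsto\sum_iB_iXB_i^T$ has the Q-property.*

*When they hold, the constant in (iii) can be chosen independently of $m$.*

*Proof.* (i) ⇒ (ii), (iii). Choose $A=\sum c_iA_i$ with $\sum c_i^2=1$ and $A_s\succeq\mu I$, where $\mu>0$. Let $X\succeq0$ have order $nm$, and put $W=X^{1/2}$. By (2.3) and the Cauchy–Schwarz inequality,

$$\langle L^{(m)}(X),X\rangle\ge\|W(A\otimes I_m)W\|^2\ge\|W(A_s\otimes I_m)W\|^2\ge\mu^2\|X\|^2 .$$

The last step uses $W(A_s\otimes I_m)W\succeq\mu X\succeq0$. Item 1 of Proposition 2.5 now gives (ii) and (iii). By (2.2), we can take $C=\mu^{-2}$ for every $m$.

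(ii) ⇒ (i). This follows from Lemma 2.6 and item 2 of Proposition 2.5.

(iii) ⇒ (iv). This is immediate.

(iv) ⇒ (i). The transformation $L^{(n)}$ acts on $S^{n^2}$, and its $n^2$-th amplification is $L^{(n^3)}$. Lemma 2.10, applied to $L^{(n)}$, shows that $L^{(n)}$ has no isotropic vector. Lemma 2.6 then gives (i).

(i) ⇒ (v). Condition (i) persists under small changes of the coefficients, and it implies (iii).

(v) ⇒ (i). Suppose that (i) fails, and take $\rho$ from Lemma 2.6. For $t>0$, define

$$\rho_t=\rho+tI,\qquad B_i(t)=A_i-\frac{t\operatorname{tr}A_i}{\operatorname{tr}\rho_t}\,I .$$

Then $\rho_t\succ0$ and $\operatorname{tr}(B_i(t)\rho_t)=0$. Also, $B_i(t)\to A_i$ as $t\to0$. By Lemma 2.9, condition (v) fails. □

## 3. The Q-property without a Bound.

In this section, "almost all" refers to Lebesgue measure on the tuples $(A_1,\dots,A_r)$, with $n$ and $r$ fixed.

**Corollary 3.1.** *Let $L$ be given by (1.1). If $L^{(n)}$ has the Q-property, then some linear combination of the $A_i$ has a nonzero positive semidefinite symmetric part. For almost all tuples, every amplification of $L$ has the Q-property if and only if (1.2) holds.*

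*Proof.* The first assertion follows from item 2 of Lemma 2.6 and Lemma 2.9.

Let $\mathcal D$ be the semialgebraic set of tuples satisfying (1.2). If $\sum c_iA_i$ has a nonzero positive semidefinite symmetric part, then the tuple $(A_i+tc_iI)_i$ belongs to $\mathcal D$ for all $t>0$. Thus the set of tuples whose amplifications all have the Q-property lies between $\mathcal D$ and its closure. The boundary of $\mathcal D$ has measure zero. □

Lemma 2.8 also gives a version of Murty's theorem that involves no amplification.

**Theorem 3.2.** *Suppose that $r\ne n-1$. For almost all tuples, the transformation (1.1) has the Q-property on $S^n$ if and only if it has the $R_0$-property.*

*Proof.* By Proposition 2.5, the $R_0$-property implies the Q-property. The exceptional set $\mathcal N$ therefore consists of the tuples that have both the Q-property and an isotropic vector. It is semialgebraic.

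If $r\ge n$, the tuples with an isotropic vector form a set of dimension at most $rn^2-r+(n-1)<rn^2$. Hence $\mathcal N$ has measure zero.

Now let $r\le n-2$. By Theorem 1.2, it suffices to show that $\mathcal N$ has empty interior. Take a tuple in $\mathcal N$ and put it in the form (2.7). Let $a$ and $b$ be the $(n-1)\times r$ matrices with columns $a_i$ and $b_i$. Perturbing $a$ and $b$ keeps $e_1$ isotropic.

After an arbitrarily small perturbation, $b$ has rank $r$. Choose a nonsingular $R$ such that

$$Rb=\begin{pmatrix}I_r\\0\end{pmatrix},\qquad\text{and write}\qquad Ra=\begin{pmatrix}F\\H\end{pmatrix}.$$

The matrix $H$ has at least one row. So, after an arbitrarily small perturbation of $a$, the pair $(H,F)$ is observable. By the pole placement theorem [17], there is $N$ such that all eigenvalues of $F+NH$ have positive real part. By Lyapunov's theorem, there is a symmetric $P\succ0$ such that $P(F+NH)$ is positive definite. Put

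$$G'=R^T\begin{pmatrix}P&PN\\N^TP&N^TPN+I\end{pmatrix}R\succ0,\qquad G=\begin{pmatrix}1&0\\0&G'\end{pmatrix}.$$

For $A=\sum c_iA_i$ with $c\ne0$, we have

$$e_1^TAGAe_1=c^Tb^TG'ac=c^TP(F+NH)c>0 .$$

By Lemma 2.8, the perturbed transformation does not have the Q-property. Hence $\mathcal N$ has empty interior. □

The next lemma is needed in Section 4 as well. Its LCP counterpart is due to Gowda [8].

**Lemma 3.3.** *Let $L$ be a self-adjoint copositive transformation on $S^n$ that is not strictly copositive. Then $L$ has neither the $R_0$-property nor the Q-property.*

*Proof.* Take a nonzero $X_0\succeq0$ with $\langle L(X_0),X_0\rangle=0$. Since $X_0$ minimizes the quadratic form over the cone, $L(X_0)\succeq0$ and $X_0L(X_0)=0$. Hence the $R_0$-property fails.

Let $P$ be the orthogonal projection onto the kernel of $X_0$. There is $c>0$ with $L(X_0)\preceq cP$.

Suppose that $\mathrm{SDLCP}(L,P-\varepsilon I)$ is solvable for every $\varepsilon\in(0,1)$. Choose a solution $X(\varepsilon)$ semialgebraically. It is nonzero, because $P-\varepsilon I\not\succeq0$. Define the following functions of $\varepsilon$:

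$$\mu=\frac1{\operatorname{tr}X},\qquad Z=\mu X,\qquad g=\langle P,Z\rangle\ge0,\qquad h=\langle L(Z),Z\rangle\ge0 .$$

Then $\operatorname{tr}Z=1$, and $Y:=L(Z)+\mu(P-\varepsilon I)$ satisfies $Y\succeq0$ and $\langle Y,Z\rangle=0$. The last equation says that $h+\mu g=\mu\varepsilon$. Therefore

$$g\le\varepsilon,\qquad h\le\mu\varepsilon .$$

On the other hand,

$$0\le\langle Y,X_0\rangle=\langle Z,L(X_0)\rangle-\mu\varepsilon\operatorname{tr}X_0\le cg-\mu\varepsilon\operatorname{tr}X_0 .$$

It follows that $g>0$ and $h\le cg/\operatorname{tr}X_0$. Thus $g$ and $h$ both tend to zero as $\varepsilon\to0$. By Theorem 1.2, for small $\varepsilon$ the matrix $Z$ is differentiable, $g'>0$, and $h'\ge0$.

For fixed small $\varepsilon$, the nonnegative function $t\mapsto\langle Y(\varepsilon),Z(t)\rangle$ vanishes at $t=\varepsilon$. So its derivative vanishes there too. Using self-adjointness and $\operatorname{tr}Z'=0$, we obtain

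$$0=\langle Y,Z'\rangle=\tfrac12h'+\mu g'>0 .$$

This is a contradiction. □

**Corollary 3.4.** *Suppose that the transformation (1.1) is self-adjoint on $R^{n\times n}$. Then every amplification of $L$ has the Q-property if and only if (1.2) holds.*

*Proof.* Sufficiency is part of Theorem 2.11. If (1.2) fails, then $L^{(n)}$ is self-adjoint and copositive, and it has an isotropic vector by Lemma 2.6. Now apply Lemma 3.3. □

## 4. An Undecidability Result.

Consider a system of equations over $\mathbb Z_2$,

$$\sum_{j\in V_i}x_j=\beta_i,\qquad i=1,\dots,p, \tag{4.1}$$

where the index sets $V_i$ are nonempty. An *operator solution* is a family of Hermitian matrices $U_j$, of a common positive order, such that:

1. $U_j^2=I$ for every $j$;
2. for each $i$, the matrices $U_j$ with $j\in V_i$ commute;
3. for each $i$, $\prod_{j\in V_i}U_j=(-1)^{\beta_i}I$.

Replacing complex entries by real $2\times2$ blocks, we may take the $U_j$ to be real symmetric.

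The following theorem is due to Slofstra [16, Corollary 1.4]. We state it using the characterization of Cleve and Mittal [4]; see [16, Theorem 3.2].

**Theorem 4.1.** *No algorithm decides whether a given system (4.1) has an operator solution.*

We shall express operator solutions through trace conditions on semidefinite matrices. Encodings of this kind are known from the study of nonlocal games [14].

**Theorem 4.2.** *No algorithm decides, for a given linear transformation $L$ as in Definition 2.2 with integer matrix in the standard basis, whether every $L^{(m)}$ has the Q-property. This remains true when the input is restricted to transformations whose amplifications are all self-adjoint and copositive. The same statements hold for the uniform Q-property and for the $R_0$-property.*

*Proof.* Given (4.1), let $\Omega_i$ be the set of pairs $(i,s)$ in which $s\in\mathbb Z_2^{V_i}$ satisfies the $i$-th equation. Let $\Omega$ be the union of the $\Omega_i$, and put $n=|\Omega|$. Say that $(i,s)$ and $(i',s')$ *conflict* if $s_j\ne s'_j$ for some $j\in V_i\cap V_{i'}$. Distinct members of the same $\Omega_i$ always conflict.

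Let $\Gamma$ be the symmetric $0$–$1$ matrix of the conflict relation. Let $d_i\in R^\Omega$ be the indicator vector of $\Omega_i$ minus that of $\Omega_1$. Define

$$M=\Gamma+\sum_{i=1}^pd_id_i^T .$$

Let $L$ multiply the diagonal of an $n\times n$ matrix by $M$ and leave the off-diagonal entries unchanged. Then $L$ and all its amplifications are self-adjoint.

Write $X\in S^{nm}$ in $m\times m$ blocks $X_{ab}$, with $a,b\in\Omega$, and put $X_a=X_{aa}$. We have

$$\langle L^{(m)}(X),X\rangle=\sum_{a\ne b}\|X_{ab}\|^2+\sum_{a,b}\Gamma_{ab}\operatorname{tr}(X_aX_b)+\sum_{i=1}^p\Big\|\sum_{a\in\Omega_i}X_a-\sum_{a\in\Omega_1}X_a\Big\|^2. \tag{4.2}$$

For $X\succeq0$, every term is nonnegative. Hence $L^{(m)}$ is copositive.

We claim that (4.2) vanishes at a nonzero $X\succeq0$, for some $m$, if and only if (4.1) has an operator solution.

Suppose first that $(U_j)$ is a real operator solution of order $m$. Let $X$ be block diagonal, with

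$$X_{(i,s)}=\prod_{j\in V_i}\tfrac12\big(I+(-1)^{s_j}U_j\big).$$

These are the joint spectral projections of the commuting matrices $U_j$, $j\in V_i$. The corresponding product is zero for any $s$ that violates the $i$-th equation. Therefore $\sum_{a\in\Omega_i}X_a=I$ for each $i$. Conflicting indices give projections with ranges in opposite eigenspaces of some $U_j$, so their product is zero. Thus (4.2) vanishes.

Conversely, suppose that (4.2) vanishes at a nonzero $X\succeq0$. Then $X$ is block diagonal, and $X_aX_b=0$ whenever $a$ and $b$ conflict. Moreover, $S=\sum_{a\in\Omega_i}X_a$ is nonzero and independent of $i$.

Let $\mathcal H$ be the range of $S$. Let $P_a$ be the orthogonal projection of $\mathcal H$ onto the range of $X_a$. For each $i$, the projections $P_a$ with $a\in\Omega_i$ are mutually orthogonal and sum to $I_{\mathcal H}$. For $j\in V_i$ and $t\in\mathbb Z_2$, put

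$$E_{ij}^t=\sum_{(i,s)\in\Omega_i,\ s_j=t}P_{(i,s)} .$$

If $j\in V_i\cap V_{i'}$, the conflict relations give $E_{ij}^0E_{i'j}^1=E_{ij}^1E_{i'j}^0=0$. Hence

$$E_{ij}^0=E_{ij}^0E_{i'j}^0=E_{i'j}^0 .$$

Therefore $U_j:=E_{ij}^0-E_{ij}^1$ does not depend on $i$. For $j\in V_i$, this operator acts as $(-1)^{s_j}$ on the range of $P_{(i,s)}$. It follows that $(U_j)$ is an operator solution on $\mathcal H$. This proves the claim.

If (4.1) has no operator solution, every $L^{(m)}$ is strictly copositive. By Proposition 2.5, it then has the $R_0$-property and the uniform Q-property. If (4.1) has an operator solution, Lemma 3.3 shows that some $L^{(m)}$ has neither the $R_0$-property nor the Q-property. Since $L$ is computable from (4.1), the result follows from Theorem 4.1. □

## REFERENCES

[1] R. Balaji. Characterization of Q-property for multiplicative transformations in semidefinite linear complementarity problems. (Cited from memory; not used in the proofs.)

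[2] R. Balaji and T. Parthasarathy. The Q-property of a multiplicative transformation in semidefinite linear complementarity problems. *Electronic Journal of Linear Algebra*, 16:419–428, 2007.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[4] R. Cleve and R. Mittal. Characterization of binary constraint system games. In *Automata, Languages, and Programming (ICALP 2014)*, Springer, 2014.

[5] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

[6] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge, 1998.

[7] R. Duan, C. Guo, C.-K. Li, and Y. Li. Parallel distinguishability of quantum operations. arXiv:1605.02294, 2016.

[8] M.S. Gowda. On Q-matrices. *Mathematical Programming*, 49:139–141, 1990.

[9] M.S. Gowda and Y. Song. On semidefinite linear complementarity problems. *Mathematical Programming*, 88:575–587, 2000.

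[10] M.S. Gowda, Y. Song, and G. Ravindran. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra and its Applications*, 370:355–368, 2003.

[11] S. Karamardian. An existence theorem for the complementarity problem. *Journal of Optimization Theory and Applications*, 19:227–232, 1976.

[12] K.G. Murty. On the number of solutions to the complementarity problem and spanning properties of complementary cones. *Linear Algebra and its Applications*, 5:65–108, 1972.

[13] D. Sampangi Raman. *Some contributions to semidefinite linear complementarity problems.* Ph.D. Thesis, Indian Statistical Institute, Kolkata, 2002.

[14] J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. *Mathematical Programming*, 162:431–463, 2017.

[15] K.C. Sivakumar. A complementarity property of rank-one multiplicative maps. arXiv:2609.37197, 2026.

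[16] W. Slofstra. The set of quantum correlations is not closed. *Forum of Mathematics, Pi*, 7:e1, 2019. Statement numbers refer to arXiv:1703.08618.

[17] E.D. Sontag. *Mathematical Control Theory*, second edition. Springer, New York, 1998.
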